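\documentclass[conference]{IEEEtran}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Cp}{\mathcal{C}_+}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}

\title{A short convergence proof for parallel coordinate descent on the Adaboost problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of Fercoq's $O(1/\epsilon)$ iteration complexity for randomised parallel Adaboost. It keeps the step lengths and the parallelisation speedup factor, and it improves the explicit bound. The proof compares the optimality gap with the gradient by one convexity inequality, and it needs neither conjugate functions nor a theorem of the alternative. We correct a strong convexity assertion in the original statement. We finally show that the same tools give the rate with a margin constant that depends on the data only.
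\end{abstract}

\section{Introduction}

Adaboost, due to Freund and Schapire~\cite{FS}, builds an accurate classifier as a weighted vote of weak ones. Seen as an optimisation method, it is greedy coordinate descent on the exponential loss. This loss need not attain its infimum, so complexity bounds that involve the distance to a minimiser do not apply.

Collins, Schapire and Singer~\cite{CSS} proved convergence to the infimum, for sequential and for fully parallel updates, without a rate.

Mukherjee, Rudin and Schapire~\cite{MRS} and Telgarsky~\cite{Tel} obtained the rate $O(1/\epsilon)$ for the greedy method. Both analyses rest on a decomposition theorem, which separates the examples whose loss can be driven to zero from a hard core on which the minimum is attained.

Fercoq~\cite{Fer} built a randomised parallel version of Adaboost on the methods of~\cite{RTpar,FR}. His main result, \cite[Theorem~2]{Fer}, is an explicit $O(1/\epsilon)$ bound that holds with high probability. From~\cite{Tel} he takes the decomposition theorem, a coercivity argument, the positivity of the generalised weak learning rate and a lemma for merging distances. He then transfers a duality estimate for strongly convex functions to the logarithm of the loss, and concludes with a probabilistic theorem of~\cite{RTser}. We know of no later proof of this result.

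In the context of invariant theory, B\"urgisser et al.~\cite{BFG} bounded the optimality gap of norm minimisation problems by the gradient divided by a \emph{weight margin}. Sums of exponentials are the commutative case of their setting.

In this paper, we prove Fercoq's theorem directly (Theorem~\ref{thm:main}). The main observation is that the ratio $2\tilde w/\tilde c$ in his bound controls the distance from the hard core margins to their optimal values. Plain convexity then bounds the gap by the gradient. A sign argument shows that the weak learning rate is positive on every box that meets the dual feasible subspace, and one supermartingale gives the probability estimate. Applied to a different box, the sign argument yields the inequality of~\cite{BFG}, and hence an $O(1/\epsilon)$ bound that does not involve the hard core at all (Proposition~\ref{prop:margin}).

We also prove the inequality behind the step lengths (Theorem~\ref{thm:eso}). The only result that we use without proof is Ville's maximal inequality.

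\section{The Adaboost problem}

Let $A\in\R^{m\times n}$ be the matrix of labelled features, with one row per example. We assume that no column is zero, since such a column does not affect the loss. For a vector $x$ of any length, put
\[
f(x)=\frac1m\sum_j e^{x_j},\qquad g(x)=\log f(x).
\]
The factor $1/m$ is kept for subvectors, so $f$ is additive over blocks. The Adaboost problem is to approach
\[
\bar f_A=\inf_{\lambda\in\R^n} f(A\lambda),
\]
and the algorithm works with $F(\lambda)=g(A\lambda)$.

The vector $\nabla f(x)$ is positive and $\norm{\nabla f(x)}_1=f(x)$. Hence $q=\nabla g(x)=\nabla f(x)/f(x)$ is a probability vector. The Hessian of $g$ is the variance under $q$:
\begin{equation}\label{eq:var}
\ip{\nabla^2 g(x)v}{v}=\min_{s\in\R}\sum_j q_j(v_j-s)^2 .
\end{equation}

\section{Parallel coordinate descent}

\subsection{General case}

Fix the number of processors $\tau\in\{1,\dots,n\}$. The $\tau$-nice sampling $\hat S$ is a uniformly random subset of $\{1,\dots,n\}$ of size $\tau$. We write $h_{[S]}$ for the vector $h$ with its coordinates outside $S$ set to zero. Positive weights $L_1,\dots,L_n$ define the dual norms
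\[
\norm{h}_L^2=\sum_i L_ih_i^2,\qquad \norm{z}_*^2=\sum_i z_i^2/L_i .
\]

\begin{defn}[\cite{RTpar}]
The pair $(\beta,L)$ gives an \emph{expected separable overapproximation} of $F$ if, for all $\lambda,h\in\R^n$,
\begin{multline}\label{eq:eso}
\E[F(\lambda+h_{[\hat S]})]\\
\le F(\lambda)+\frac{\tau}{n}\Big(\ip{\nabla F(\lambda)}{h}+\frac\beta2\norm{h}_L^2\Big).
\end{multline}
\end{defn}

Parallel coordinate descent minimises the right-hand side in $h$ and applies the sampled coordinates of the minimiser.

\subsection{Adaboost problem}

Let $\omega$ be the largest number of nonzero entries in a row of $A$, and let $\nu=\min(\omega,\tau)$. The parameters used in~\cite{Fer} are
\[
L_i=\max_j A_{j,i}^2,\qquad
\beta=\sum_{k=1}^{\nu}\min\Big(1,\frac{mn}{\tau}\sum_{l=k}^{\nu}c_lp_l\Big),
\]
where
\[
p_l=\frac{\binom{\omega}{l}\binom{n-\omega}{\tau-l}}{\binom n\tau},\qquad
c_l=\max\Big(\frac l\omega,\frac{\tau-l}{n-\omega}\Big),
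\]
with $c_l=l/\omega$ when $\omega=n$. The next result, and the counting behind $\beta$, are due to Fercoq and Richt\'arik~\cite{FR,Fer}. For the function $F$, their smoothing framework can be bypassed.

\begin{thm}\label{thm:eso}
These values of $\beta$ and $L$ satisfy~\eqref{eq:eso}.
\end{thm}

\begin{IEEEproof}
Enlarge the support of row $j$ to a set $J_j$ of exactly $\omega$ indices, and let $N=\max_j\abs{\hat S\cap J_j}\le\nu$. Taylor's formula, \eqref{eq:var} with $s=0$ and the Cauchy--Schwarz inequality give
\begin{multline*}
F(\lambda+h_{[\hat S]})-F(\lambda)-\ip{\nabla F(\lambda)}{h_{[\hat S]}}\\
\le\frac12\norm{Ah_{[\hat S]}}_\infty^2\le\frac N2\sum_{i\in\hat S}L_ih_i^2 .
\end{multline*}
As $\Prob(i\in\hat S)=\tau/n$, it remains to show that $\E[N1_{i\in\hat S}]\le\beta\tau/n$ for each $i$.

The event $\abs{\hat S\cap J_j}=l$ has probability $p_l$. Given this event, by symmetry, $i\in\hat S$ has probability $l/\omega$ if $i\in J_j$ and $(\tau-l)/(n-\omega)$ otherwise. A union bound over $j$ yields
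\begin{align*}
\E[N1_{i\in\hat S}]&=\sum_{k=1}^\nu\Prob(N\ge k,\ i\in\hat S)\\
&\le\sum_{k=1}^\nu\min\Big(\frac\tau n,\ m\sum_{l=k}^\nu c_lp_l\Big)=\frac{\beta\tau}{n},
\end{align*}
as required.
\end{IEEEproof}

\begin{algorithm}
\caption{Parallel Adaboost~\cite{Fer}}
\label{alg}
\begin{algorithmic}
\FOR{$t\ge0$}
\STATE Draw an independent copy $S^t$ of $\hat S$.
\STATE In parallel for $i\in S^t$, set $h_i\leftarrow-\nabla_iF(\lambda^t)/(\beta L_i)$.
\STATE $\lambda^{t+1}\leftarrow\lambda^t+h_{[S^t]}$
\STATE If $F(\lambda^{t+1})>F(\lambda^t)$, reset $\lambda^{t+1}\leftarrow\lambda^t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The step in Algorithm~\ref{alg} minimises the right-hand side of~\eqref{eq:eso}; its minus sign is omitted by misprint in~\cite{Fer}. The values $F(\lambda^t)$ never increase. If $\E_t$ denotes expectation given $S^0,\dots,S^{t-1}$, Theorem~\ref{thm:eso} gives
\begin{equation}\label{eq:descent}
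\E_t[F(\lambda^{t+1})]\le F(\lambda^t)-\frac{\tau}{2\beta n}\norm{\nabla F(\lambda^t)}_*^2 .
\end{equation}

\section{Convergence of Parallel Adaboost}

We first recall the parameters of~\cite{Tel,Fer}. A \emph{box} is a product of closed, possibly unbounded, intervals. Let $D^1_B$ be the distance to a set $B$ in the $1$-norm. The generalised weak learning rate is
\[
\tilde\gamma(A,B)=\inf_{\phi\in B\setminus\Ker(A^\top)}
\frac{\norm{A^\top\phi}_*}{D^1_{B\cap\Ker(A^\top)}(\phi)} .
\]
The \emph{hard core} $H(A)$ is the union of the supports of the nonnegative vectors of $\Ker(A^\top)$. Order the rows so that the first $m_0$, which form $A_0$, lie outside $H(A)$, and the last $m_+$, which form $A_+$, lie in $H(A)$. Given an initial point $\lambda^0$, let $\Cp$ be the smallest box containing
\[
X=\{x\in\Img(A_+):f(x)\le f(A\lambda^0)\},
\]
and put
\begin{gather*}
K=\R_+^{m_0}\times\nabla f(\Cp),\qquad
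\Psi=\nabla f(\Cp)\cap\Ker(A_+^\top),\\
\tilde w=\sup_{t\ge0}\frac{D^1_\Psi(\nabla f(A_+\lambda^t))}{f(A_+\lambda^t)} .
\end{gather*}

The last parameter needs a correction. In~\cite{Fer}, $g$ is asserted to be strongly convex on all of $\Cp$. This fails in general, because $g(x+s\mathbf 1)=g(x)+s$. For instance, if $A$ has rows $(0,1)$, $(1,0)$, $(-1,0)$ and $\lambda^0=0$, then $\Cp$ is a square centred at the origin and $g$ is affine along its diagonal. We therefore call $\tilde c$ a \emph{modulus} if
\begin{equation}\label{eq:modulus}
\ip{\nabla g(x)-\nabla g(y)}{x-y}\ge\tilde c\,\min_{s\in\R}\norm{x-y-s\mathbf 1}_2^2
\end{equation}
for all $x,y\in\Cp\cap\Img(A_+)$. A modulus of strong convexity on $\Cp$, when there is one, satisfies~\eqref{eq:modulus}. So do the moduli given by the two natural repairs, which are to restrict $g$ to $\Img(A_+)$ or to work modulo constant vectors. The theorem below thus covers all three readings.

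For an accuracy $\epsilon$, a confidence level $\rho\in(0,1)$ and $\kappa>0$, let
\[
T_\kappa=\frac{4\beta n}{\tau\kappa^2}
\Big(1+\log\frac{f(A\lambda^0)}{\bar f_A}\Big)^2
\frac{\bar f_A}{\epsilon}\Big(1+\log\frac1\rho\Big).
\]

\begin{thm}\label{thm:main}
Let $1\le\abs{H(A)}\le m-1$ and $\lambda^0\in\R^n$.

(i) The box $\Cp$ is compact, $\bar f_A>0$, $\tilde w<\infty$, and a modulus $\tilde c>0$ exists. Both $\tilde\gamma(A,K)$ and $\tilde\gamma(A,\R^{m_0}\times\nabla f(\Cp))$ are positive.

(ii) Let $\tilde c>0$ be any modulus, $0<\epsilon<2\bar f_A$, $0<\rho<1$ and
\[
\kappa=\frac{\tilde\gamma(A,K)}{\max(1,2\tilde w/\tilde c)} .
\]
With probability at least $1-\rho$, the iterates of Algorithm~\ref{alg} satisfy $f(A\lambda^T)-\bar f_A\le\epsilon$ for all $T\ge T_\kappa$. In particular,
\[
\Prob\big(f(A\lambda^T)-\bar f_A\le\epsilon\big)\ge1-\rho
\]
whenever
\begin{equation}\label{eq:fercoq}
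T\ge\frac{4\beta n}{\tau}\frac{(1+2\tilde w/\tilde c)^2}{\tilde\gamma(A,K)^2}
\frac{f(A\lambda^0)^2}{\bar f_A\,\epsilon}\Big(1+\log\frac1\rho\Big)+2 .
\end{equation}
\end{thm}

The proof is in the appendix. Condition~\eqref{eq:fercoq} is that of~\cite[Theorem~2]{Fer}. The bound $T_\kappa$ has the same speedup factor $\tau/\beta$, and it replaces the ratio $r=f(A\lambda^0)/\bar f_A$ by $1+\log r$. Since $\tilde w$ depends on the whole trajectory, it is a random variable. The theorem holds for this random value, and hence for any deterministic upper bound on it.

We now give a bound free of $\Cp$, $\tilde w$ and $\tilde c$. Consider the nonempty sets of rows of $A$ whose convex hull does not contain $0$. Let $\gamma>0$ be the smallest distance from $0$, in the norm $\norm{\cdot}_*$, to one of these finitely many hulls.

\begin{prop}\label{prop:margin}
For every $\lambda\in\R^n$,
\begin{equation}\label{eq:margin}
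\norm{A^\top\nabla f(A\lambda)}_*\ge\gamma\,\big(f(A\lambda)-\bar f_A\big).
\end{equation}
If $0<\epsilon<2\bar f_A$ and $0<\rho<1$, then with probability at least $1-\rho$ we have $f(A\lambda^T)-\bar f_A\le\epsilon$ for all $T\ge T_\gamma$.
\end{prop}

Up to the choice of norm and the use of real exponents, $\gamma$ is the weight margin and~\eqref{eq:margin} is the commutative case of the duality bound of~\cite[Section~3.4]{BFG}. The idea of splitting off a part of the weights with zero mean also comes from that work. Theorem~\ref{thm:main} does not depend on Proposition~\ref{prop:margin}.

\section{Conclusion}

The iteration complexity of Parallel Adaboost follows from the expected decrease~\eqref{eq:descent} and a lower bound on the gradient that is linear in the optimality gap. We obtained this lower bound by elementary arguments, both with the constants of~\cite{Fer} and with a constant independent of the initial point. The sampling enters only through~\eqref{eq:descent}, so any smaller $\beta$ satisfying~\eqref{eq:eso} would improve the speedup factor with no change to the proof.

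\section*{Appendix: Proof of the iteration complexity}

We begin with an error bound of Hoffman type~\cite{Hof}. Sign arguments for such bounds, and their uniformity over boxes, are known; see~\cite{ENV,PVZ} and~\cite[Lemma~E.3]{MP}.

A \emph{face} of the unit sphere of the $1$-norm is a simplex $\conv\{s_j\mathbf e_j:j\in J\}$, where $J\ne\emptyset$, $s_j=\pm1$ and the $\mathbf e_j$ are the coordinate vectors of $\R^m$. Let $\sigma$ be the minimum of $\norm{A^\top z}_*$ over the union of the faces that do not meet $\Ker(A^\top)$. This union is compact, and it is nonempty because $A\neq0$. Hence $\sigma>0$.

\begin{prop}\label{prop:box}
Let $B$ be a box that meets $\Ker(A^\top)$. Let $\phi\in B$, and let $\psi$ be a point of $B\cap\Ker(A^\top)$ nearest to $\phi$ in the $1$-norm. Then
\[
\norm{A^\top\phi}_*\ge\sigma\norm{\phi-\psi}_1 ,
\]
so that $\tilde\gamma(A,B)\ge\sigma$. If $\psi\le\phi$, the displayed inequality holds with $\gamma$ in place of $\sigma$.
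\end{prop}

\begin{IEEEproof}
We may assume that $u=\phi-\psi\ne0$. Then $u/\norm{u}_1$ lies in the face $\Delta=\conv\{\sign(u_j)\mathbf e_j:u_j\ne0\}$. Suppose that $\Delta$ contains some $z\in\Ker(A^\top)$. For small $s>0$, each coordinate of $\psi+sz$ lies between those of $\psi$ and $\phi$. So $\psi+sz$ belongs to $B\cap\Ker(A^\top)$ and is at distance $\norm{u}_1-s$ from $\phi$, a contradiction. Therefore $\norm{A^\top\phi}_*=\norm{A^\top u}_*\ge\sigma\norm{u}_1$.

If $u\ge0$, then $A^\top\Delta$ is a convex hull of rows that avoids $0$, which gives the constant $\gamma$.
\end{IEEEproof}

The next proposition turns a gradient inequality into an iteration count. It keeps the thresholding idea of~\cite[Theorem~1]{RTser} and allows a random constant. We use Ville's inequality~\cite{Vil}: a nonnegative supermartingale $(M_t)$ satisfies $\Prob(\sup_tM_t\ge b)\le\E[M_0]/b$ for all $b>0$. See~\cite{ACH} for its use with other randomised iterations.

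\begin{prop}\label{prop:rate}
Let $0<\epsilon<2\bar f_A$ and $0<\rho<1$. Let $\kappa>0$ be a possibly random number such that, for all $t$,
\begin{equation}\label{eq:grad}
\norm{A^\top\nabla f(A\lambda^t)}_*\ge\kappa\,\big(f(A\lambda^t)-\bar f_A\big).
\end{equation}
Then, with probability at least $1-\rho$, we have $f(A\lambda^T)-\bar f_A\le\epsilon$ for all $T\ge T_\kappa$.
\end{prop}

\begin{IEEEproof}
The sequence $\xi_t=F(\lambda^t)-\log\bar f_A$ is nonnegative and nonincreasing. Let $\eta=\epsilon/(2\bar f_A)<1$. Since $e^\eta-1\le2\eta$, it suffices to obtain $\xi_T\le\eta$.

Define $V(s)=s/\eta$ on $[0,\eta]$ and $V(s)=e^{1-\eta/s}$ on $[\eta,\infty)$. This function is increasing, concave and at most $e$, and $V'(s)=\eta V(s)/s^2$ for $s\ge\eta$. When $\xi_t>\eta$, the tangent inequality at $\xi_t$ and~\eqref{eq:descent} give
\[
\E_t[V(\xi_{t+1})]\le(1-a_t)V(\xi_t)\le e^{-a_t}V(\xi_t),
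\]
where
\[
a_t=\frac{\tau\eta}{2\beta n}\,\frac{\norm{\nabla F(\lambda^t)}_*^2}{\xi_t^2}.
\]
Set $M_t=V(\xi_t)e^{a_0+\dots+a_{t-1}}$ while $\xi_t>\eta$, and $M_t=0$ afterwards. This is a nonnegative supermartingale with $M_0\le e$, and its definition does not involve $\kappa$. By Ville's inequality, it reaches $e/\rho$ with probability at most $\rho$.

Dividing~\eqref{eq:grad} by $f(A\lambda^t)$ gives
\[
\norm{\nabla F(\lambda^t)}_*\ge\kappa(1-e^{-\xi_t})
\ge\frac{\kappa\xi_t}{1+\xi_t}\ge\frac{\kappa\xi_t}{1+\xi_0}.
\]
So if $\xi_T>\eta$ for some $T\ge T_\kappa$, then $V(\xi_T)\ge1$ and
\[
\log M_T\ge\frac{\tau\eta\kappa^2\,T_\kappa}{2\beta n(1+\xi_0)^2}=1+\log\frac1\rho .
\]
This event therefore has probability at most $\rho$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
(i) A suitable sum of nonnegative vectors of $\Ker(A^\top)$ has support exactly $H(A)$. Hence $\Img(A_+)$ is orthogonal to a vector with positive coordinates. On $X$, all coordinates are at most $\log(mf(A\lambda^0))$, and this orthogonality then bounds them from below. So $X$ and $\Cp$ are compact. Every $A_+\lambda^t$ lies in $X$, because $f(A_+\lambda^t)\le f(A\lambda^t)\le f(A\lambda^0)$.

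By compactness, $f$ attains its minimum over $\Img(A_+)$ at some $x^*\in X$. Then
\[
\bar f_A\ge f(x^*)>0,\qquad \nabla f(x^*)\in\Psi ,
\]
the latter by first-order optimality. Thus $\Psi\neq\emptyset$, and $\tilde w$ is bounded by the maximum of a continuous function on $X$. By~\eqref{eq:var}, integrated along segments, $\min_{x\in\Cp}\min_j\nabla_jg(x)>0$ is a modulus. Since $\nabla f$ acts coordinatewise, $K$ and $\R^{m_0}\times\nabla f(\Cp)$ are boxes. Both meet $\Ker(A^\top)$ at $(0,\nabla f(x^*))$, so Proposition~\ref{prop:box} applies to them.

(ii) Fix $t$, and write
\[
x=A_+\lambda^t,\quad v=x-x^*,\quad
\phi=(\phi_0,\phi_+)=\nabla f(A\lambda^t).
\]
Note that $\phi\in K$ and $v\in\Img(A_+)$. Let $\psi\in\Psi$ be nearest to $\phi_+$, at distance $d=\norm{\phi_+-\psi}_1\le\tilde wf(x)$. The vectors of $K\cap\Ker(A^\top)$ are nonnegative, so they vanish outside $H(A)$. This set is therefore $\{0\}\times\Psi$, and the definition of $\tilde\gamma$ gives
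\begin{equation}\label{eq:dist}
\tilde\gamma(A,K)\,(\norm{\phi_0}_1+d)\le\norm{A^\top\phi}_* .
\end{equation}
Since $\psi$ is orthogonal to $v$,
\begin{equation}\label{eq:holder}
\ip{\phi_+}{v}=\ip{\phi_+-\psi}{v}\le d\norm{v}_\infty .
\end{equation}
We use~\eqref{eq:holder} twice.

First, $v$ is orthogonal to a positive vector, so $\min_jv_j\le0\le\max_jv_j$. Hence, for every $s$,
\[
\norm{v-s\mathbf 1}_2^2\ge\tfrac12\big(\max_jv_j-\min_jv_j\big)^2\ge\tfrac12\norm{v}_\infty^2 .
\]
As $\nabla g(x^*)$ is orthogonal to $v$, \eqref{eq:modulus} and~\eqref{eq:holder} give
\[
\frac{\tilde c}{2}\norm{v}_\infty^2\le\frac{\ip{\phi_+}{v}}{f(x)}\le\tilde w\norm{v}_\infty ,
\]
so that $\norm{v}_\infty\le2\tilde w/\tilde c$.

Second, by convexity of $f$, \eqref{eq:holder} and~\eqref{eq:dist},
\begin{align*}
f(A\lambda^t)-\bar f_A&\le\norm{\phi_0}_1+f(x)-f(x^*)\\
&\le\norm{\phi_0}_1+\ip{\phi_+}{v}\\
&\le\max(1,2\tilde w/\tilde c)\,(\norm{\phi_0}_1+d)\\
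&\le\norm{A^\top\phi}_*/\kappa .
\end{align*}
This is~\eqref{eq:grad}, so Proposition~\ref{prop:rate} applies. Finally, \eqref{eq:fercoq} implies $T\ge T_\kappa$, because $\max(1,2\tilde w/\tilde c)\le1+2\tilde w/\tilde c$ and $1+\log r\le r$ for $r=f(A\lambda^0)/\bar f_A\ge1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:margin}]
Let $\phi=\nabla f(A\lambda)$. The box $\prod_j[0,\phi_j]$ meets $\Ker(A^\top)$ at $0$. Take $\psi$ as in Proposition~\ref{prop:box} for this box, so that $0\le\psi\le\phi$ and $A^\top\psi=0$. For every $h\in\R^n$,
\begin{align*}
f(A(\lambda+h))&=\sum_j\phi_je^{(Ah)_j}\ge\sum_j\psi_je^{(Ah)_j}\\
&\ge\sum_j\psi_j\big(1+(Ah)_j\big)=\norm{\psi}_1 .
\end{align*}
Hence $\bar f_A\ge\norm{\psi}_1$, and
\[
f(A\lambda)-\bar f_A\le\norm{\phi}_1-\norm{\psi}_1=\norm{\phi-\psi}_1\le\frac{\norm{A^\top\phi}_*}{\gamma}.
\]
This proves~\eqref{eq:margin}. The iteration bound is Proposition~\ref{prop:rate} with $\kappa=\gamma$.
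\end{IEEEproof}

\end{document}
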